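# Sampling Random Varieties through Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether diffusion can sample a manifold of high codimension that has no convexity to rely on. Let $\mathcal M$ be the common zero set, on the sphere $S^d$, of $m$ independent Kostlan polynomials of degree $D$, and let $k=d-m$ be its dimension. Suppose that $D\ge\log d$ and $k\ge(\log dD)^C$, where $C$ is an absolute constant. We prove two statements, which hold with probability at least $1-1/d$. First, one connected component carries all but a fraction $1/d$ of the volume of $\mathcal M$. Second, from all but a fraction $1/d$ of starting points, Brownian motion on $\mathcal M$ comes within variation distance $1/d$ of the uniform distribution in time polynomial in $d$ and $D$. The same holds for any fixed degree $D>C$ when $d$ is large and $k\ge d^{C/D}$. The proof shows that slow modes of the diffusion cannot remember their position. It follows that a bottleneck would survive a deformation of the equations into independent ones, and this is impossible.

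## 1 Introduction

A standard way to draw a random point from a manifold given by equations is to let a particle diffuse on it. Methods of this kind are used for conditional tests in statistics [7] and for constrained systems in physics. They succeed only if nearly all of the volume lies in one connected piece, and if that piece has no serious bottleneck.

Guarantees in high dimension are scarce. Narayanan and Niyogi [17] posed the problem of sampling submanifolds with complexity bounds. They solved it for convex and for well conditioned hypersurfaces, by diffusing out of the enclosed body. Dieker and Vempala [8] and Mangoubi and Smith [14] proved rapid mixing for walks on the manifold itself, under convexity or positive curvature. A manifold of high codimension encloses no body, and it need not be positively curved. The sampler of Breiding and Marigliano [5] handles general algebraic manifolds, including disconnected ones, but it solves a system with up to $D^m$ roots in each trial.

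We study a *typical* manifold cut out by $m$ equations. Here even connectivity is in doubt. For fixed $d$ and large $D$, the expected number of components has order $D^{d/2}$ [10]. Sarnak suggested that a random hypersurface nevertheless has a giant component. Duminil-Copin, Rivera, Rodriguez and Vanneuville [9] proved that the corresponding scaling limit has an unbounded component when $d\ge3$. Their argument uses the two sides of the hypersurface.

For large $d$, the volume of the zero set is known to concentrate [19]. Montanari and Subag [16] find one of its points efficiently when $D\le d^2$ and $k\ge C\sqrt{d\log d}$. Weak Poincaré inequalities are known for the related spherical spin glasses at high temperature [12]. We know of no earlier theorem that gives a giant component, or a mixing bound, when the number of equations is close to the number of variables.

### 1.1 Summary of Main Results

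Theorem 1 gives a giant component and polynomial mixing. With error $1/d$, it covers two regimes.

(i) The degree is at least $\log d$, and $k\ge(\log dD)^C$. For polynomially bounded degrees, the equations may therefore remove all but polylogarithmically many dimensions.

(ii) The degree is a fixed number $D>C$, the dimension $d$ is large, and $k\ge d^{C/D}$.

The proof has three steps. The tangent space of $\mathcal M$ turns so quickly that a slowly varying vector field cannot follow it. This yields a Hardy inequality that controls the drift of the diffusion (Section 5). We deduce that slow modes carry almost no information about position (Section 4). An independent perturbation of the equations therefore averages out over any bottleneck. The bottleneck can then be carried to the space of all pairs (system, zero), which has none (Section 3).

Several ideas come from elsewhere. The deformation to a system with a planted zero is that of Beltrán and Pardo [2]. The resolvent computation is modelled on the eigenvector flow of Dyson Brownian motion [4]. The grading in Section 4 resembles the graded sector condition of [18], and the use of entropy in Section 2.4 is in the spirit of [3].

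### 1.2 Notation

Let $\mathcal H$ be the space of symmetric tensors in $(\mathbb R^{d+1})^{\otimes D}$. We identify $p\in\mathcal H$ with the function $p(x)=\langle p,\hat x^{\otimes D}\rangle$ on a sphere centred at $0$, where $\hat x$ is $x$ divided by the radius.

**Definition 1.** A *Kostlan system* is a standard Gaussian element $F=(f_1,\dots,f_m)$ of $\mathcal H^m$. Its zero set $\mathcal M\subset S^d$ is almost surely empty or a smooth manifold of dimension $k=d-m$.

**Definition 2.** The normalized volume on $\mathcal M$ is denoted by $\pi$. The law at time $t$ of Brownian motion on $\mathcal M$, generated by the Laplacian and started at $x$, is $P_t(x,\cdot)$. Total variation distance is $\|\cdot\|_{TV}$.

For matrices, $\|\cdot\|$ and $\|\cdot\|_{HS}$ are the operator and Hilbert–Schmidt norms. We write $J^+$ for the pseudoinverse of $J$ and $s_{\min}$ for its least singular value.

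## 2 Sampling a Random Variety

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $1\le m<d$, $D\ge2$ and $0<\epsilon\le1/2$, and put $\Lambda=dD/\epsilon$. Suppose that*
$$k\ge(\log\Lambda)^{C_0}\qquad\text{and}\qquad k^D\ge\Lambda^{C_0}.\tag{1}$$
*Then, with probability at least $1-\epsilon$, the manifold $\mathcal M$ is nonempty and the following hold.*

1. *Every Lipschitz $\phi:\mathcal M\to[0,1]$ satisfies $\operatorname{Var}_\pi\phi\le\Lambda^{C_0}\int|\nabla\phi|^2d\pi+\epsilon$.*
2. *For all $x$ outside a set of $\pi$-measure at most $\epsilon$, and all $t\ge\Lambda^{C_0}$, we have $\|P_t(x,\cdot)-\pi\|_{TV}\le\epsilon$.*
3. *One connected component of $\mathcal M$ has $\pi$-measure at least $1-\epsilon$.*

### 2.1 Algorithm Vsample

Part 2 is a guarantee for the following idealized procedure.

**Algorithm 1** Vsample $(x)$

1. Set $t:=\Lambda^{C_0}$.
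2. Run Brownian motion on $\mathcal M$ from $x$ for time $t$, and output its position.

### 2.2 Preliminaries and Notation

We assume (1) throughout. The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. A quantity is *negligible* if it is at most $\Lambda^{-a}$, where $a$ depends only on $C_0$ and tends to infinity with it. Examples are $e^{-ck}$ and $k^{-c\min(D,k^{1/4})}$. Negligible quantities remain so after taking square roots or multiplying by $\Lambda^C$.

We rescale the sphere to have radius $\sqrt D$ and call it $\mathbb S$. This changes times and energies by a factor $D\le\Lambda$. Let $\sigma$ be its uniform probability measure, $\nabla$ its covariant derivative, and $J=\nabla F:T_x\mathbb S\to\mathbb R^m$.

Fix $x$. Let $F^{(2)},F^{(3)}$ be the second and third Euclidean derivatives of $F$, restricted to $T_x\mathbb S$, and put $\vartheta=1-1/D$. Expansion in monomials shows that $F(x),J,F^{(2)},F^{(3)}$ are independent centred Gaussians. The first two have independent standard entries, the covariance of $F^{(3)}$ is at most $6I$, and
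$$\mathbb E\,f_i^{(2)}(u,v)f_j^{(2)}(u',v')=\vartheta\,\delta_{ij}\big(\langle u,u'\rangle\langle v,v'\rangle+\langle u,v'\rangle\langle v,u'\rangle\big).$$
For $u\in T_x\mathbb S$ and $e\in\ker J$, Euler's identity gives
$$\nabla_uJ=F^{(2)}(u,\cdot)-Fu^T,\qquad \nabla^2_{e,u}J=F^{(3)}(e,u,\cdot)-\vartheta\big(\langle e,u\rangle J+Ju\,e^T\big).\tag{2}$$
We also use the following bound, which is [11, Proposition A.3] for $m\geq 2$ and elementary for $m=1$:
$$\mathbb P[s_{\min}\le s]\le\big(3s\sqrt d/(k+1)\big)^{k+1}.\tag{3}$$

Call a system *bounded* if $\sup|F|\le2\Lambda^2$. The injective norm of a symmetric tensor equals the supremum of the absolute value of its polynomial. So the derivatives of a bounded system, up to order four, are at most $\Lambda^C$. A net of size $(CD)^{d+1}$ shows that $\sup|F|\le\Lambda^2$ except with negligible probability. This last fact holds for any centred Gaussian system with covariance at most $I$.

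We thicken $\mathcal M$ as follows. Let $\eta=\Lambda^{-C}$, with an exponent fixed in Section 2.3, and set
$$\psi(y)=(1+\eta^{-2})^{m/2}e^{-|y|^2/2\eta^2},\qquad d\mu=\psi(F(x))\,d\sigma,\qquad Z=\mu(\mathbb S).$$
Then $\mathbb E\,\psi(F(x))=1$, so $\mathbb EZ=1$. The *planted law* of $(F,x)$ is $\mathbb P(dF)\mu(dx)$. Under it, $x$ is uniform, and $F$ given $x$ is a centred Gaussian with covariance at most $I$. The covariance of $F(x)$ is at most $\eta^2I$, while $J,F^{(2)},F^{(3)}$ keep their laws and their independence.

For functions and vector fields, $\|\cdot\|$ is the $L^2(\mu)$ norm. Define
$$A=(I+d^3J^TJ)^{-1},\qquad \mathcal E(g,g')=\int\langle\nabla g,A\nabla g'\rangle\,d\mu=-\int g'\,Lg\,d\mu,$$
and $\mathcal E(g)=\mathcal E(g,g)$. The operator $L$ is elliptic with smooth coefficients on $\mathbb S$. For bounded $F$ we have $\Lambda^{-C}I\preceq A\preceq I$. Finally, let
$$V_\delta=\sup\Big\{\min_{z\in\mathbb R}\int(\phi-z)^2d\mu\ :\ \phi:\mathbb S\to[0,1]\text{ Lipschitz},\ \mathcal E(\phi)<\delta\Big\}.$$

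**Theorem 2.** *Under (1), $\mathbb E|Z-1|$ is negligible. For $0<\delta\le1$, $\mathbb EV_\delta$ is at most $\Lambda^C\sqrt\delta$ plus a negligible quantity.*

This is proved in Section 3.

### 2.3 Correctness

**Proof of part 1 of Theorem 1:** We may assume that $F$ is bounded. Define a measure on $\mathcal M$ and a function by
$$d\lambda=\frac{(2\pi)^{m/2}\,d\mathrm{vol}_{\mathcal M}}{\mathrm{vol}(\mathbb S)\det(JJ^T)^{1/2}},\qquad \Delta=\Big(\frac{k!}{d!}\det JJ^T\Big)^{1/2}.$$
The uniform measure is $\Delta\lambda/W$, where $W=\int\Delta\,d\lambda$. By the Kac–Rice formula [1], $\mathbb P(dF)\lambda(dx)$ is a probability measure under which $J$ is standard Gaussian. For such $J$, $\det JJ^T$ is a product of independent $\chi^2_j$ variables with $k<j\le d$. Hence $\mathbb E\Delta^2=1$ and $\mathbb E\Delta^{-2}\le d^2$.

We first compare $\lambda$ with $\mu$. Let $\mathcal M^\circ=\mathcal M\cap\{s_{\min}>1/d\}$. For $x\in\mathcal M^\circ$ we have $F(\exp_xy)=Jy+O(\Lambda^C|y|^2)$. So if $\exp_xy\in\mathcal M$, the normal component of $y$ is at most $\Lambda^C|y|^2$. Consequently there is $\rho=\Lambda^{-C}$ such that, for normal vectors $y$ with $|y|<\rho$:

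- $x$ is the unique point of $\mathcal M$ nearest to $\exp_xy$;
- the normal exponential map distorts lengths by a factor at most $1+1/d$;
- $|F(\exp_xy)|$ lies within a factor $1\pm1/d$ of $|Jy|$.

Fix $\eta=\rho\Lambda^{-C}$ with $C$ large. The part $|y|\ge\rho/2$ of this tube then has negligible $\mu$-mass. By Gaussian integration in $y$, the restriction of $\mu$ to $|y|<\rho$, or to $|y|<\rho/2$, projects to a measure between $\lambda/C$ and $C\lambda$ on $\mathcal M^\circ$.

Below we apply Markov's inequality a bounded number of times, each with failure probability at most $\Lambda^{-2}$. First, $W\le\Lambda^2$ and $\int\Delta^2d\lambda\le\Lambda^2$. Next, $Z\ge3/4$ by Theorem 2. Computing under the planted law, the points with
$$|F|\le\eta\Lambda,\qquad s_{\min}\ge3/d,\qquad\Delta\ge2\Lambda^{-3}$$
therefore have $\mu$-mass at least $1/2$. From each of them, the flow $\dot x=-J^+F$ converges to $\mathcal M$ within distance $d\eta\Lambda$. These points thus lie in the tube, over points with $\Delta\ge\Lambda^{-3}$. So $W\ge c\Lambda^{-3}$, and $\mathcal M$ is nonempty.

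Let $0<\gamma<1$. Using $s_{\min}$ and $\log\Delta$, construct a $\Lambda^C$-Lipschitz function $\chi:\mathcal M\to[0,1]$ with compact support in $\mathcal M^\circ\cap\{\Delta>\gamma\}$, equal to $1$ where $s_{\min}\ge3/d$ and $\Delta\ge3\gamma$. Up to negligible terms, $\lambda(\chi<1)\le\Lambda^C\gamma^2$.

Suppose that $\int|\nabla\phi|^2d\pi\le\gamma^2$. Set
$$\tilde\phi(\exp_xy)=\chi(x)\phi(x)\min(1,\,2-2|y|/\rho)$$
in the tube, and $\tilde\phi=0$ elsewhere. Up to negligible terms, $\mathcal E(\tilde\phi)<\Lambda^C\gamma$. Theorem 2 then gives $z\in[0,1]$ with $\int(\phi-z)^2d\lambda\le\Lambda^C\gamma^{1/2}$. By Cauchy–Schwarz, $\operatorname{Var}_\pi\phi\le\Lambda^C\gamma^{1/4}$.

These exponents do not depend on $\gamma$. Choose $\gamma$ to be a power of $\Lambda$ for which the last bound is at most $\Lambda^{-5}$. Then choose $C_0$ so that the negligible terms are below $\gamma^2$. A function of energy greater than $\gamma^2$ has variance at most $1$, so in all cases
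$$\operatorname{Var}_\pi\phi\le\Lambda^C\int|\nabla\phi|^2d\pi+\Lambda^{-5}.\tag{4}$$
□

### 2.4 Complexity

**Proof of parts 2 and 3 of Theorem 1:** Let $p_t(x,y)$ be the heat kernel relative to $\pi$. We need a crude bound on it.

Suppose $F$ is bounded and $s_{\min}\le r$ at some point of $\mathcal M$. Then $|F|$ and $s_{\min}$ are at most $\Lambda^Cr$ on a ball of $\sigma$-measure at least $(r/\Lambda)^d$. By (3), the set of all such points has expected measure at most $(\Lambda^Cr)^{d+1}$. Hence $s_{\min}\ge e^{-\Lambda^3}$ throughout $\mathcal M$, except with negligible probability. The mean curvature $H$ is then at most $e^{\Lambda^C}$. So is the volume, by Crofton's formula and Bézout's theorem.

The Michael–Simon inequality [15] states that $\|g\|_{L^{k/(k-1)}}\le C^k\int(|\nabla g|+|H||g|)$, with respect to volume. The standard passage from Sobolev inequalities to heat kernel bounds [6, Section 2.4] now gives $p_1\le e^{\Lambda^C}$.

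The entropy $\iint p_t\log p_t$ is nonnegative, and it is at most $\Lambda^C$ at time $1$. Its derivative is $-4\iint|\nabla_x\sqrt{p_t}|^2$. For $t\ge2$ there is therefore $s\in[1,t]$ with $\iint|\nabla_x\sqrt{p_s}|^2\le\Lambda^C/t$.

Let $\Xi$ be the smooth centred Gaussian field on $\mathcal M$ with covariance
$$r(x,x')=\int\sqrt{p_s(x,y)p_s(x',y)}\,d\pi(y),$$
and put $\phi=(1+\sin\Xi)/2$. The expected energy of $\phi$ is at most $\Lambda^C/t$. Also,
$$\mathbb E\big(\sin\Xi(x)-\sin\Xi(x')\big)^2=\tfrac2e(\sinh1-\sinh r)\ge\tfrac2e(1-r)\ge\tfrac1e\|P_s(x,\cdot)-P_s(x',\cdot)\|_{TV}^2.$$
Apply (4) to $\phi$ and average over $\Xi$. By convexity, and since the distance to $\pi$ does not increase with time,
$$\int\|P_t(x,\cdot)-\pi\|_{TV}^2\,d\pi(x)\le\Lambda^C/t+C\Lambda^{-5}.$$
For $t=\Lambda^{C_0}$ this is at most $\epsilon^3$, which proves part 2. Part 3 follows because $P_t(x,\cdot)$ is carried by the component of $x$. □

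### 2.5 Limitations

Condition (1) forces $D\ge C_0$, so quadrics and other small degrees are not covered. Neither is the limit $D\to\infty$ with $d$ fixed. The theorem concerns continuous time and typical starting points; we do not discretize the diffusion or construct a starting point. We have not tried to make $C_0$ small.

## 3 Deforming the Equations

### 3.1 Preliminaries and Notation

Let $\dot F$ be an independent copy of $F$. When $F$ moves in the direction $\dot F$, the measure $\mu$ has derivative $S\mu$, where $S=-\langle F,\dot F\rangle/\eta^2$. The form $\mathcal E$ has derivative
$$\dot{\mathcal E}(g,g')=\int\langle\nabla g,(SA+\dot A)\nabla g'\rangle\,d\mu.$$
At each $x$, both $S$ and $\dot A$ are linear functions of $\dot F(x)$ and $\nabla\dot F(x)$. For bounded $F$ their coefficients are at most $\Lambda^C$.

**Lemma 1.** *There are $K=\Lambda^C$ and a random variable $\xi(F,\dot F)\ge0$ of negligible expectation with the following property. If $F$ and $\dot F$ are bounded, then every smooth $g$ with $|g|\le1$ satisfies*

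(a) $\ \big|\int Sg\,d\mu\big|\le K\sqrt{Z\,\mathcal E(g)}+\xi$,

(b) $\ \dot{\mathcal E}(g,g)\le\mathcal E(g)+K\|Lg\|^2+\xi$.

The function $g$ may depend on $\dot F$. The proof is in Section 4.

### 3.2 Carrying a Bottleneck

**Proof of Theorem 2:** From a countable dense family of smooth functions $\mathbb S\to[0,1]$, choose $\phi$, measurably in $F$, with $\mathcal E(\phi)<\delta$ and $\min_z\int(\phi-z)^2d\mu\ge V_\delta/2$. Call a nonnegative random variable *small* if its expectation is at most $\Lambda^C\sqrt\delta$ plus a negligible quantity.

Let $G,\tilde G$ be further independent Kostlan systems. Put $\theta=\eta^2\Lambda^{-5}$ and $G'=G\cos\theta+\tilde G\sin\theta$. Let $\mathcal B$ be the event that $F,G,\tilde G,G'$ all have supremum at most $\Lambda^2$. Planting only decreases covariances, so $\mathbb E[(Z_F+Z_G)1_{\mathcal B^c}]$ is negligible. When integrating bounded functions against $\mu_F$ or $\mu_G$, we may therefore restrict to $\mathcal B$.

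For $0\le t\le\pi/2$, let $F_t=F\cos t+G\sin t$. At each $t$, the systems $F_t$ and $\dot F_t$ are independent Kostlan systems, and on $\mathcal B$ they are bounded. Solve the heat equation
$$\partial_t\phi_t=KL_t\phi_t,\qquad\phi_0=\phi.$$
By the maximum principle, $0\le\phi_t\le1$. Lemma 1(b) gives
$$\tfrac{d}{dt}\mathcal E_t(\phi_t)=\dot{\mathcal E}_t(\phi_t,\phi_t)-2K\|L_t\phi_t\|^2\le\mathcal E_t(\phi_t)-K\|L_t\phi_t\|^2+\xi_t.$$
By Gronwall's inequality, whenever $F$ and $G$ have supremum at most $\Lambda^2$,
$$\sup_t\mathcal E_t(\phi_t)+\int\|\partial_t\phi_t\|^2dt\le CK\Big(\delta+\int\xi_t\,dt\Big).\tag{5}$$

For any smooth family with $|g_t|\le1$, Lemma 1(a) gives
$$\Big|\frac d{dt}\int g_t^2\,d\mu_t\Big|\le\xi_t+2\sqrt{Z_t}\,\Big(K\sqrt{\mathcal E_t(g_t)}+\|\partial_tg_t\|\Big).\tag{6}$$
Taking $g_t=1$ shows that $\mathbb E|Z_F-Z_G|$ is negligible. By Jensen's inequality, so is $\mathbb E|Z-1|$.

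Put $\Phi(G,x)=\phi_{\pi/2}(x)$ if $F$ and $G$ have supremum at most $\Lambda^2$, and $\Phi=0$ otherwise. We show that, for given $F$, the function $\Phi$ is nearly constant in both arguments.

*Dependence on $G$.* Construct $\phi'_t,\mu'_t,\mathcal E'_t$ from $G'$ in place of $G$. On $\mathcal B$, the choice of $\theta$ gives $\mu_t\le2\mu_t'$, and hence $\mathcal E_t\le\Lambda^C\mathcal E'_t$. Apply (6) to $g_t=\phi_t-\phi'_t$, which vanishes at $t=0$. Using (5) for both solutions, Cauchy–Schwarz and $\mathbb EZ_t=1$, we find that
$$\int\big(\Phi(G,x)-\Phi(G',x)\big)^2d\mu_G(x)\quad\text{is small.}\tag{7}$$

Let $\tilde\Phi(G,x)=\mathbb E_{\tilde G}\Phi(G',x)$. Then
$$\nabla_G\tilde\Phi=\cot\theta\ \mathbb E_{\tilde G}\big[\tilde G\,(\Phi(G',x)-\Phi(G,x))\big].$$
By the inequalities of Bessel and Jensen, both $\theta^2|\nabla_G\tilde\Phi|^2$ and $(\tilde\Phi-\Phi)^2$ are at most $\mathbb E_{\tilde G}(\Phi(G',x)-\Phi(G,x))^2$.

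Let $\nu_x$ be the planted law of $G$ given $x$. It is Gaussian with covariance at most $I$, so it satisfies the Poincaré inequality with constant $1$. Applying this to $\tilde\Phi$ and using (7), we see that $\int\operatorname{Var}_{\nu_x}\Phi\,d\sigma(x)$ is small.

*Dependence on $x$.* Let $\bar\Phi(x)=\mathbb E_{\nu_x}\Phi$. Since $\mathbb E\,\psi(G(x))=1$ for all $x$,
$$\nabla\bar\Phi=\mathbb E_{\nu_x}\big[\nabla_x\Phi+(\Phi-\bar\Phi)\,\nabla_x\log\psi(G(x))\big].$$
Here $\mathbb E_{\nu_x}|\nabla_x\log\psi(G(x))|^2\le d^2/\eta^2$. By (5) and the previous step, $\int|\nabla\bar\Phi|^2d\sigma$ is small. Let $z=\int\bar\Phi\,d\sigma$. The Poincaré inequality on $\mathbb S$ shows that $\int(\bar\Phi-z)^2d\sigma$ is small, and hence so is $\int(\Phi-z)^2d\mu_G$.

Finally, apply (6) and (5) to $g_t=\phi_t-z$. This shows that $\int(\phi-z)^2d\mu_F$ is small, as required. □

## 4 Slow Modes Forget Their Position

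### 4.1 Preliminaries and Notation

Where $J$ has full rank, let $P$ be the orthogonal projection onto $\ker J$. Let $e_1,\dots,e_k$ be an orthonormal basis of $\ker J$, and write $\nabla_a=\nabla_{e_a}$. For a tangent vector field $v$ on $\mathbb S$, put $|\nabla_Pv|^2=\sum_a|\nabla_av|^2$.

The *drift* is $b=\operatorname{div}P$. Since $\nabla_uP=-J^+(\nabla_uJ)P-P(\nabla_uJ)^TJ^{+T}$, it equals
$$b=-J^+\sum_a(\nabla_aJ)e_a-\sum_a\operatorname{tr}(J^+\nabla_aJ)\,e_a.\tag{8}$$
The density of $\mu$ is constant along $\ker J$. So for Lipschitz vector fields $Y$ compactly supported where $J$ has full rank, the divergence theorem for $PY$ gives
$$\int\Big(\sum_a\langle\nabla_aY,e_a\rangle+\langle b,Y\rangle\Big)d\mu=0.\tag{9}$$

**Lemma 2.** *For each bounded $F$ there are an open set $\Omega\subset\{s_{\min}>1/d\}$ and a $\Lambda^C$-Lipschitz function $\zeta:\mathbb S\to[0,1]$, compactly supported in $\Omega$, such that:*

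(a) *$\mathbb E[\mu(\zeta<1);\,F\text{ bounded}]$ is negligible;*

(b) *every Lipschitz vector field $v$ compactly supported in $\Omega$ satisfies*
$$\|\langle b,v\rangle\|^2\le\beta^2\big(\|\nabla_Pv\|^2+k\|v\|^2\big),\qquad\beta=C\log^{10}d.$$

This is proved in Section 5. On $\Omega$ we have $A\succeq P$ and $\operatorname{tr}(A-P)\le1$.

The space $\mathcal S$ of *slow modes* is the span of the Dirichlet eigenfunctions of $-L$ on $\Omega$ with eigenvalue at most $1$. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal S$. The density of $\mu$ lies between $e^{-\Lambda^C}$ and $e^{\Lambda^C}$. A min–max comparison with the round sphere therefore gives $\dim\mathcal S\le e^{\Lambda^C}$.

At each $x$, decompose $\mathcal H$ into orthogonal *levels* $n=0,\dots,D$. Level $n$ is spanned by symmetric products of $n$ tangent vectors and $D-n$ copies of $\hat x$. The components $p_n$ of a polynomial $p$ satisfy $|p_0|=|p(x)|$ and $|p_1|=|\nabla p(x)|$. For $\Psi:\mathbb S\to\mathcal H$, let $\Psi_n(x)$ be the component of $\Psi(x)$ in level $n$ at $x$, and let $\partial_e\Psi$ be the ordinary directional derivative.

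**Lemma 3.** *Let $F$ be bounded, and let $\Psi\in\mathcal S\otimes\mathcal H$ have $\|\Psi\|\le1$. Then*
$$\int\Big(|\Psi_0|^2+\sum_e\big(|(\partial_e\Psi)_0|^2+|(\partial_e\Psi)_1|^2\big)\Big)d\mu$$
*is negligible, where $e$ runs over an orthonormal basis of $T_x\mathbb S$.*

In words, a polynomial that depends slowly on $x$ cannot be large at $x$.

### 4.2 Averaging the Perturbation

**Proof of Lemma 1:** Expand $\dot F$ in an orthonormal basis of $\mathcal H^m$, with independent standard Gaussian coefficients $\gamma_\alpha$. Then $S=\sum\gamma_\alpha S_\alpha$ and $\dot{\mathcal E}=\sum\gamma_\alpha\dot{\mathcal E}_\alpha$. Let $B=\sum\gamma_\alpha B_\alpha$ be the symmetric operator on $\mathcal S$ that represents $\dot{\mathcal E}$.

Fix a bounded $F$ and a unit vector $u\in\mathcal S$. By duality,
$$\sum_\alpha\|\Pi S_\alpha\|^2=\sup_\Psi\Big(\sum_\alpha\int S_\alpha\Psi^\alpha d\mu\Big)^2,\qquad\sum_\alpha\|B_\alpha u\|^2=\sup_\Psi\Big(\sum_\alpha\dot{\mathcal E}_\alpha(u,\Psi^\alpha)\Big)^2.$$
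The suprema are over $\Psi=(\Psi^\alpha)$ in the unit ball of $\mathcal S\otimes\mathcal H^m$. After summing over $\alpha$, the first integrand depends on $\Psi$ only through the value at $x$ of the system $\Psi(x)$. The second depends on $\Psi$ only through the values and gradients at $x$ of the systems $\partial_e\Psi(x)$. Also $\|\nabla u\|\le\Lambda^C$.

Apply Lemma 3 to each of the $m$ components of $\Psi$. It bounds the two sums by $\omega Z$ and $\omega$ respectively, with $\omega$ negligible. Thus $\mathbb E_{\dot F}\|\Pi S\|^2\le\omega Z$. The inequality for matrix Gaussian series [20, Chapter 4],
$$\mathbb E_{\dot F}\|B\|\le\sqrt{2\log(2\dim\mathcal S)}\ \Big\|\sum_\alpha B_\alpha^2\Big\|^{1/2},$$
shows that $\mathbb E_{\dot F}\|B\|$ is negligible. (If $\mathcal S=\{0\}$, both conclusions are trivial.)

Put $\tau=\mu(\zeta<1)$, so that $\mathcal E(\zeta)\le\Lambda^C\tau$. For bounded $F$ define
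$$\xi=\sqrt Z\,\|\Pi S\|+Z\|B\|+\Lambda^C\big(\tau+\sqrt{Z\tau}\big),$$
and otherwise let $\xi=0$. Its expectation is negligible.

Now let $\dot F$ be bounded too, and write
$$g=u+u'+(1-\zeta)g,\qquad u=\Pi(\zeta g).$$
Then $\|u\|^2\le Z$ and $\|u'\|^2\le\mathcal E(u')\le\mathcal E(\zeta g)\le2\mathcal E(g)+2\mathcal E(\zeta)$. Since $|S|\le\Lambda^C$, integrating the three terms against $S$ proves (a).

For (b), use the identities
$$\mathcal E((1-\zeta)g)=\int g^2\langle\nabla\zeta,A\nabla\zeta\rangle\,d\mu-\int(1-\zeta)^2g\,Lg\,d\mu,$$
$$\mathcal E(u')=\mathcal E(\zeta g,u')=-\int u'Lg\,d\mu-\mathcal E((1-\zeta)g,u').$$
Together with $\|u'\|^2\le\mathcal E(u')$, they show that $r=g-u$ satisfies $\mathcal E(r)\le C\|Lg\|^2+\Lambda^C\tau$. The form $\dot{\mathcal E}$ is bounded by $\Lambda^C\mathcal E$. Therefore
$$\dot{\mathcal E}(g,g)=\dot{\mathcal E}(u,u)+\dot{\mathcal E}(r,2g-r)\le Z\|B\|+\mathcal E(g)+\Lambda^C\mathcal E(r),$$
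which gives (b). □

### 4.3 Decay across Levels

**Proof of Lemma 3:** For a tangent vector $e$, let $\mathsf c_e$ be $D^{-1/2}$ times the sum, over the $D$ tensor factors, of the map $\hat xe^T$ acting on that factor. It lowers the level by one.

Rotating $x$ towards $e$ at unit speed acts on $\mathcal H$ with generator $\mathsf c_e^*-\mathsf c_e$. Hence the formula
$$\partial_e=\nabla_e+\mathsf c_e^*-\mathsf c_e\tag{10}$$
defines a metric connection $\nabla$ whose parallel transport along great circles is rotation. It preserves levels, and the map $(e,p)\mapsto\mathsf c_ep$ is parallel.

Take an orthonormal eigenbasis $\{e\}$ of $A$, with eigenvalues $A_e$. Monomials in $\hat x$ and this basis diagonalize $\mathsf c_e^*\mathsf c_e$ and $\mathsf c_e\mathsf c_e^*$. If a monomial has level $n$ and contains $e$ exactly $n_e$ times, the eigenvalues are $n_e(D-n+1)/D$ and $(n_e+1)(D-n)/D$. So on $\Omega$, for $p$ of level $n$,
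$$\sum_e|\mathsf c_ep|^2\le n|p|^2,\qquad\Big(1-\frac nD\Big)k|p|^2\le\sum_eA_e|\mathsf c_e^*p|^2\le(k+1+n)|p|^2.\tag{11}$$
The directions orthogonal to $\ker J$ contribute at most $(1+n)|p|^2$ to the last sum.

Let $N=\lfloor\min(D/2,k^{1/4})\rfloor$, and write $[\Psi_n]=\mathcal E(\Psi_n)^{1/2}$, with $\mathcal E$ applied coordinatewise. The three terms of $\partial_e\Psi_n$ in (10) lie in different levels. For $n\le N$ it follows that
$$[\Psi_n]^2\ge\int\sum_eA_e|\nabla_e\Psi_n|^2d\mu+\tfrac k2\|\Psi_n\|^2.\tag{12}$$

**Claim.** *For $n<j\le N$, we have $|\mathcal E(\Psi_n,\Psi_j)|\le C\beta\sqrt{N/k}\ [\Psi_n][\Psi_j]$.*

Assume this for now. By (1), the factor is at most $k^{-1/4}/8$. Also $\mathcal E(\Psi_n,\Psi_j)=0$ whenever $|n-j|>2$.

Let $y_n$ be the supremum of $[\Psi_n]$ over the unit ball of $\mathcal S\otimes\mathcal H$. By (10), (11) and $\mathcal E(\Psi)\le1$, we have $y_n\le C\sqrt k$ for $n\le N$. The Dirichlet operator $-L$ maps this unit ball into itself. Hence (12) gives
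$$\mathcal E(\Psi,\Psi_n)=\int\langle(-L\Psi)_n,\Psi_n\rangle\,d\mu\le2y_n^2/k.$$
Expand the left side by levels and use the Claim. For $n\le N-2$ we obtain
$$y_n^2\le\tfrac2ky_n^2+\tfrac12k^{-1/4}y_n\max_{j\le n+2}y_j,\qquad\text{so}\qquad y_n\le k^{-1/4}\max_{j\le n+2}y_j.$$
Iterating $\lfloor(N-2)/2\rfloor$ times shows that $y_0,y_1,y_2$ are negligible. The integral in the lemma involves only $\Psi_0,\Psi_1,\Psi_2$ and their derivatives. Since $A\succeq\Lambda^{-C}I$, it is negligible too. □

**Proof of the Claim:** By density, we may take $\Psi$ smooth and compactly supported in $\Omega$. For $j=n+2$, the integrand is $-\sum_eA_e\langle\mathsf c_e^*\Psi_n,\mathsf c_e\Psi_j\rangle$, and (11) and (12) suffice. For $j=n+1$, it is
$$-\sum_eA_e\langle\nabla_e\Psi_n,\mathsf c_e\Psi_j\rangle+\sum_eA_e\langle\mathsf c_e^*\Psi_n,\nabla_e\Psi_j\rangle.$$
Cauchy–Schwarz, (11) and (12) bound the first sum. They also bound the terms of the second with $e\perp\ker J$.

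For the remaining terms, apply (9) to the field defined by $\langle Y,e\rangle=\langle\Psi_n,\mathsf c_e\Psi_j\rangle$:
$$\int\sum_a\langle\mathsf c_{e_a}^*\Psi_n,\nabla_a\Psi_j\rangle\,d\mu=-\int\sum_a\langle\nabla_a\Psi_n,\mathsf c_{e_a}\Psi_j\rangle\,d\mu-\int\langle\Psi_n,\mathsf c_b\Psi_j\rangle\,d\mu.$$
The first integral on the right is bounded as before. For the second, consider the $\mathcal H$-valued vector field $v:e\mapsto\mathsf c_e\Psi_j$. By (10)–(12), $\|\nabla_Pv\|^2+k\|v\|^2\le CN[\Psi_j]^2$, where derivatives are taken in fixed coordinates of $\mathcal H$. Lemma 2(b), applied to each coordinate, gives $\|\mathsf c_b\Psi_j\|\le C\beta\sqrt N[\Psi_j]$. Finally, $\|\Psi_n\|\le\sqrt{2/k}\,[\Psi_n]$. □

## 5 Controlling the Drift

It remains to prove Lemma 2. When $k\ll d$, the drift typically has length of order $\sqrt d$, so a pointwise bound would not suffice.

### 5.1 Preliminaries and Notation

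Let $\ell=C_1\log^2d$, where $C_1$ is a large absolute constant. In this section, constants $C$ do not depend on $C_1$. By (1) we may assume $k\ge\ell^{12}$. Put $t_0=k\ell$ and $t_1=d/\ell^4$.

For a linear map $X:T_x\mathbb S\to\mathbb R^m$, let
$$\widehat X=\begin{pmatrix}0&X\\-X^T&0\end{pmatrix}$$
act on $\mathbb R^m\oplus T_x\mathbb S$. Define
$$R=R_t=(t+\sqrt d\,\widehat J)^{-1},\qquad w=w_t=(t^2-d\widehat J^{\,2})^{-1/4},\qquad Q(u)=\widehat{\nabla_uJ}.$$
Here $Q$ ignores the $\mathbb R^m$ component of $u$. Write $Q_a=Q(e_a)$.

The matrix $w$ is block diagonal, $\|w\|\le t^{-1/2}$, and $we_a=t^{-1/2}e_a$. Moreover $R=wUw$, where $U$ is orthogonal and commutes with $w$ and $\widehat J$. The derivatives of $R$ are $\nabla_uR=-\sqrt d\,RQ(u)R$ and $\partial_tR=-R^2$.

**Definition 3.** Let $\mathcal N(x)$ be the least number for which the following hold, for all $t\in[t_0,t_1]$, all unit vectors $u$, and all unit vectors $e\in\ker J$:

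- (R0) $\ 1/s_{\min}\le\mathcal Nd/2$;
- (R1) $\ \|wQ(wu)w\|\le\mathcal N\ell/t\ $ and $\ \|w(\nabla_eQ)(wu)w\|\le\mathcal N\ell/t$;
- (R2) $\ \|w(\sum_aQ_aRQ_a+\vartheta k)w\|\le\mathcal NC_2k/(\ell t)$;
- (R3) $\ |w_{t_0}^{-1}b|\le\mathcal N\ell\sqrt{kd}$.

The absolute constant $C_2$ is fixed in the proof of Lemma 4 and does not depend on $C_1$. If $t_0>t_1$, conditions (R1) and (R2) are vacuous. Where $J$ is not of full rank, $\mathcal N=\infty$.

**Lemma 4.** *Under the planted law, $\mathcal N(x)\le1$ except with negligible probability.*

**Lemma 5 (Hardy inequality).** *Let $0<T\le t_1$. Every Lipschitz vector field $v$ compactly supported in $\{\mathcal N<2\}$ satisfies*
$$\|w_{t_0}v\|^2\le\ell^4\Big(\frac{\|\nabla_Pv\|^2}{kd}+\frac{\|v\|^2}T\Big).\tag{13}$$

**Proof of Lemma 2:** Take $\Omega=\{\mathcal N<2\}$ and $\zeta=\min(1,(3-2\mathcal N)_+)$. On $\{s_{\min}\ge1/d\}$, the fields $P,J^+,R,w^{\pm1},Q,\nabla Q,b$ and their first derivatives are bounded by $\Lambda^C$. So $\mathcal N$ is locally $\Lambda^C$-Lipschitz there, and $\zeta$ is $\Lambda^C$-Lipschitz on $\mathbb S$.

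Part (a) is Lemma 4. By (R3), $|\langle b,v\rangle|\le2\ell\sqrt{kd}\,|w_{t_0}v|$ on $\Omega$. Part (b) follows from (13) with $T=t_1$ and $\beta=2\ell^5$. □

### 5.2 The Hardy Inequality

**Proof of Lemma 5:** The inequality is trivial for $T\le t_0$. We induct by doubling. Let $T\in(t_0,t_1]$, and assume (13) at $T/2$ for all admissible fields. It then holds at $T$ with $2\ell^4$ in place of $\ell^4$, and we must recover the factor of two.

For $t\in[t_0,T]$, define
$$h_t^2=\int_t^T|R_sv|^2ds+\frac{|v|^2}T,\qquad\Theta(t)=\int\langle v,R_tv\rangle\,d\mu=t\|R_tv\|^2.$$
Put $\Sigma=\|h_{t_0}\|$ and $\Gamma=\|\nabla_Pv\|/\sqrt{kd}$. Since $\int_t^\infty(s^2+\alpha^2)^{-1}ds\ge(t^2+\alpha^2)^{-1/2}$, we have $|w_tv|\le h_t\le h_{t_0}$.

We shall prove that
$$t|\Theta'(t)|\le C\big(\Sigma^2/\ell+\ell\,\Sigma\Gamma\big).\tag{14}$$
This suffices. Indeed $\Theta(T)\le\|v\|^2/T$, so two integrations give
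$$\Sigma^2=\int_{t_0}^T\Theta(t)\frac{dt}t+\frac{\|v\|^2}T\le2\log d\,\frac{\|v\|^2}T+\frac C{C_1}\big(\Sigma^2+\ell^2\Sigma\Gamma\big).$$
For large $C_1$ this implies $\Sigma^2\le\ell^4(\Gamma^2+\|v\|^2/T)$, and hence (13).

Fix $t$ and write $h=h_t$. By (R1), $\|wQ_aw\|$ and $\|w(\nabla_aQ)(e_a)w\|$ are at most $2\ell/\sqrt t$. In particular,
$$\nabla_aR=wU_aw\quad\text{with}\quad\|U_a\|\le2\ell\sqrt{d/t}.\tag{15}$$
We also use repeatedly that $|\langle v,RXRv\rangle|\le h^2\|wXw\|$ for any matrix $X$.

Apply (9) to the field $\langle Y,u\rangle=\langle v,(\nabla_uR)v\rangle$. The integrand has three parts.

*Second derivatives of $R$.* We have
$$\sum_a\nabla^2_{a,a}R=2d\,R\Big(\sum_aQ_aRQ_a\Big)R-\sqrt d\sum_aR(\nabla_aQ)(e_a)R.$$
By (R2) and $t\le d/\ell^4$, this part equals
$$-2\vartheta kd\,\langle v,R^2v\rangle+O\big(kd\,h^2/(\ell t)\big).$$
Its main term integrates to $2\vartheta kd\,\Theta'(t)$.

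*Derivatives of $v$.* By (15), these terms are at most $C\ell\sqrt{kd}\,h|\nabla_Pv|/t$. Their integral is at most $C(kd/t)\,\ell\,\Sigma\Gamma$.

*The drift.* This part is $-\sqrt d\,\langle v,RQ(b)Rv\rangle$. Split $b=tRb+\sqrt d\,\widehat JRb$. The second summand equals $wu$ for a vector with $|u|\le|w_{t_0}^{-1}b|$. By (R1) and (R3), it contributes at most $C(kd/t)\,\ell^2k^{-1/2}h^2$.

The first summand contributes $-\sqrt d\,\langle b,X\rangle$, where the tangent field $X$ is defined by
$$\langle X,u\rangle=t\,\langle v,RQ(Ru)Rv\rangle.$$
We bound this with the induction hypothesis. By (R1), (15) and the product rule,
$$|X|\le\frac{2\ell h^2}{\sqrt t},\qquad|\nabla_aX|\le\frac{C\ell h}t\big(\ell\sqrt d\,h+|\nabla_av|\big).$$
For $s\in[t,T]$, (15) gives $|\nabla_a(R_sv)|\le(2\ell\sqrt d\,h+|\nabla_av|)/s$. Hence
$$|\nabla_ah|\le\big(2\ell\sqrt d\,h+|\nabla_av|\big)/\sqrt t.$$
Let $\tilde v=X/h$, extended by zero where $v=0$. It is positively homogeneous of degree one in $v$, so it is Lipschitz, and its support lies in that of $v$. It satisfies
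$$|\tilde v|\le\frac{2\ell h}{\sqrt t},\qquad|\nabla_P\tilde v|\le\frac{C\ell}t\big(\ell\sqrt{kd}\,h+|\nabla_Pv|\big).$$
Since $t\le T$, the induction hypothesis gives $\|w_{t_0}\tilde v\|\le C\ell^3(\ell\Sigma+\Gamma)/t$. By (R3),
$$\sqrt d\,\Big|\int\langle b,X\rangle\,d\mu\Big|\le2\ell\sqrt k\,d\,\Sigma\,\|w_{t_0}\tilde v\|\le C\,\frac{kd}t\,\frac{\ell^4}{\sqrt k}\,\Sigma(\ell\Sigma+\Gamma).$$
As $k\ge\ell^{12}$, the three parts together prove (14). □

### 5.3 Regularity of Typical Points

We use the following form of Chevet's inequality. It follows from the Sudakov–Fernique comparison and Gaussian concentration [13, Chapter 3].

**Fact.** Let $\mathcal T$ be a centred Gaussian tensor of order $j\le4$ with covariance at most $CI$, and let $W_1,\dots,W_j$ be matrices. For $p\ge1$, the $L^p$ norm of $\sup_{|u_i|\le1}\mathcal T(W_1u_1,\dots,W_ju_j)$ is at most
$$C\Big(\sqrt p\,\prod_i\|W_i\|+\sum_i\|W_i\|_{HS}\prod_{l\ne i}\|W_l\|\Big).$$

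**Proof of Lemma 4:** We may discard unbounded systems. For bounded ones, all relevant quantities are $\Lambda^C$-Lipschitz in $t$. It therefore suffices to prove each estimate at a fixed $t$, with a constant factor to spare and failure probability $\Lambda^Ce^{-ck}$.

*Singular values.* Let $\alpha_1\le\dots\le\alpha_m$ be the singular values of $\sqrt d\,J$. By (3) we may assume $\alpha_1\ge k/10$, which gives (R0).

For $k\le t\le d$, put $z=t^2/d$, $X=(J^TJ+z)^{-1}$ and $\kappa=z\operatorname{tr}X\in[k,d]$. On the space of matrices $J$, the vector field $V=zJX$ satisfies
$$\langle J,V\rangle=t^2-z\kappa,\qquad\operatorname{div}V=\kappa(\kappa-k)-z\operatorname{tr}(J^TJX^2),\qquad|\partial_V\kappa|\le2\kappa.$$
The trace term lies between $0$ and $\kappa$. Gaussian integration by parts against $(\kappa-t)^{2k-1}$ yields
$$\mathbb E\big[(\kappa+t)(\kappa-t)^{2k}\big]\le(k+1+z)\,\mathbb E\big[\kappa|\kappa-t|^{2k-1}\big]+4k\,\mathbb E\big[\kappa(\kappa-t)^{2k-2}\big].$$
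Let $y$ be the $L^{2k}$ norm of $\kappa-t$ under the probability measure with density proportional to $\kappa+t$. Hölder's inequality gives $y^2\le(k+1+z)y+4k$. Thus $|\kappa-t|\le C(k+z)$, except with probability $2d\,e^{-2k}$.

The diagonal blocks $R_{11}$ and $R_{22}$ of $R$ have traces $(\kappa-k)/t$ and $\kappa/t$. For $t\in[t_0,t_1]$, both are therefore $1+O(1/\ell)$. Also $\#\{j:\alpha_j\le t\}\le2\kappa\le Ct$ for $t\in[k,d]$, so $\alpha_j\ge c(j+k)$. Hence, for $t\ge k$,
$$\sum_j\alpha_j^{-1}\le C\log d,\qquad\sum_j\alpha_j^{-2}\le C/k,\qquad\|w_t\|_{HS}^2\le C\log d.\tag{16}$$

From now on we condition on such a $J$. We may assume $|F(x)|\le\eta\Lambda\le d^{-10}$. The term $Fu^T$ in (2) then changes the left sides of (R1)–(R3) by far less than their right sides, and we omit it. We estimate $L^k$ norms and conclude by Markov's inequality.

*Condition (R1).* Write $e=\sqrt t\,we$. By the Fact, (16) and $k\le t$, the contributions of $F^{(2)}$ and $F^{(3)}$ have $L^k$ norm at most $C\sqrt{\log d}/t$. Since $\|w\widehat Jw\|\le d^{-1/2}$, the remaining terms of (2) contribute at most $2/\sqrt{dt}\le2/t$.

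*Condition (R2).* The covariance of $F^{(2)}$ gives, with $I_a=I+e_ae_a^T$,
$$\mathbb E\,Q_aRQ_a=\vartheta\begin{pmatrix}-(\operatorname{tr}R_{22}+1/t)I&R_{21}^TI_a\\I_aR_{12}^T&-(\operatorname{tr}R_{11})I_a\end{pmatrix}.$$
Since $\sum_aI_a=kI+P$ and $\|R\|\le1/t$, the sum over $a$ is $-\vartheta kI+O(k/\ell)$ in operator norm. This fixes $C_2$.

To bound the fluctuation, let $Q'$ be an independent copy of $Q$. Apply Jensen's inequality, and then the substitution $(Q,Q')\mapsto(Q+Q',Q-Q')/\sqrt2$. This bounds the $L^k$ norm of the fluctuation by twice that of $\|\sum_awQ_aRQ_a'w\|$.

Write the last sum as $\sum_awQ_a\,wM_a$, with $M_a=UwQ'_aw$. As for (R1), $M=\max_a\|M_a\|$ has $L^k$ norm at most $C\sqrt{(\log d)/t}$. Condition on $Q'$. The Gaussian matrix $(Q_1\cdots Q_k)$ has covariance at most $4I$. Apply the Fact to it, with $W_1=w$ and with $W_2$ the vertical stack of the matrices $wM_a$. Here
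$$\|W_2\|\le\sqrt k\,M\|w\|,\qquad\|W_2\|_{HS}\le\sqrt k\,M\|w\|_{HS}.$$
The fluctuation therefore has $L^k$ norm at most $C\sqrt k\log d/t$, which is much less than $k/(\ell t)$.

*Condition (R3).* The first term of (8) is $J^+$ applied to a centred Gaussian vector with covariance at most $2kI$. Multiply it by $w_{t_0}^{-1}$. By (16), the resulting covariance matrix has trace at most
$$2kd\sum_j\frac{\alpha_j+t_0}{\alpha_j^2}\le C\ell kd,$$
and operator norm at most $C\ell d$.

The second term lies in $\ker J$. Its $k$ coordinates are independent, each with variance at most $\|J^+\|_{HS}^2\le Cd/k$. After multiplication by $w_{t_0}^{-1}$, its covariance obeys the same two bounds. Hence $|w_{t_0}^{-1}b|$ has $L^k$ norm at most $C\sqrt{\ell kd}$, which gives (R3). □

This completes the proofs of Theorems 1 and 2.
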